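# The Largest Capacity Gain of Gaussian Channels with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of an additive Gaussian channel is returned uncoded to the encoder over a link with independent additive Gaussian noise. We ask how much such feedback can be worth. Let $\mathcal I$ be the mutual information per symbol between the forward noise and the noisy version of it that the encoder sees. We prove that, for arbitrary nonlinear codes, feedback adds at most $\frac12\log_2\frac{2}{1+2^{-\mathcal I}}$ bits to the capacity. For every $0<\mathcal I<\infty$, stationary moving average noises come arbitrarily close to this bound. For channels whose feedback noise covariance is at least $\gamma>0$ times the forward one, we also find the largest capacity compatible with a given nonfeedback capacity. On this class the Pinsker–Ebert factor of two becomes exactly $2/(1+\sqrt{\gamma/(1+\gamma)})$, and Cover's $2P$ inequality holds throughout the class if and only if $\gamma\ge1$.

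## I. Introduction

We study the noisy feedback model of Li and Elia [1]. The forward channel and the feedback link are
$$Y_i=X_i+W_i,\qquad Z_i=Y_i+V_i,\qquad i=1,2,\dots$$
The message $M$ and the noises $W^n\sim N(0,\mathbf K_w)$ and $V^n\sim N(0,\mathbf K_v)$ are independent. Both covariances are positive definite and otherwise arbitrary. The input $X_i$ is a function of $(M,Z^{i-1})$, subject to $\frac1n\sum_{i=1}^n\mathbb EX_i^2\le P$. Since the encoder knows its own inputs, what it learns from the feedback is the past of
$$U_i=W_i+V_i .$$

Without feedback, the $n$-block capacity is
$$C_n(P)=\max_{\mathbf K_x\ge0,\ \operatorname{tr}\mathbf K_x\le nP}\ \frac1{2n}\log\frac{\det(\mathbf K_w+\mathbf K_x)}{\det\mathbf K_w}.$$
With perfect feedback, the $n$-block capacity $C_{fb,n}$ obeys two bounds that do not depend on the noise:
$$C_{fb,n}(P)\le C_n(P)+\tfrac12,\qquad C_{fb,n}(P)\le 2C_n(P).$$
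The first is due to Cover and Pombra [2]. The second is due to Pinsker and Ebert (see [2], [3]), and Ihara [4] showed with nonstationary channels that it is sharp. Chen and Yanagi [5] extended both to every $\alpha>0$:
$$C_{fb,n}(P)\le C_n(\alpha P)+\tfrac12\log\left(1+\tfrac1\alpha\right),\qquad C_{fb,n}(P)\le\left(1+\tfrac1\alpha\right)C_n(\alpha P).$$
Cover [6] conjectured that feedback is never worth more than doubling the power, and Kim [7] found a counterexample. For the stationary perfect feedback capacity and its optimal codes, see [8], [9].

Much less is known for noisy feedback. The papers [10], [11] bound the rates of linear schemes, while [12], [13] treat error exponents and linear codes for white noise. The closest work is [1]. It shows that, for stationary noises with spectra $S_w$ and $S_v$, the capacity $C_{fb}^{noise}(P)$ is at most
$$\bar C_{fb}^{noise}(P)=\sup_{S_s,B}\ \frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{S_s+|1+B|^2S_w}{S_w}\,d\theta. \tag{1}$$
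The supremum is over spectra $S_s\ge0$ and strictly causal filters $B$ with $\frac1{2\pi}\int (S_s+|B|^2(S_w+S_v))\,d\theta\le P$. Li and Elia conjectured that (1) is the capacity. They also observed numerically, on a moving average channel, that the benefit of feedback fades quickly as the feedback noise grows.

This observation raises a question that we have not seen addressed: over all channels, how large can the benefit be when the feedback has a given quality? We answer it for two measures of quality. Below, $C$ denotes the nonfeedback capacity of a stationary channel.

1. If $\mathcal I$ is the mutual information rate between $W$ and $U$, then
$$C_{fb}^{noise}(P)\le C(P)+\frac12\log\frac2{1+2^{-\mathcal I}} .$$
No smaller function of $\mathcal I$ can replace the last term. In particular, each bit of information about the noise is worth at most a quarter of a bit of capacity.

2. If $S_v\ge\gamma S_w$ with $\gamma>0$, and $\eta=\sqrt{\gamma/(1+\gamma)}$, then
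$$2^{2C_{fb}^{noise}(P)}-1\le\frac2{1+\eta}\left(2^{2C(P)}-1\right).$$
This is sharp for every $\gamma$ and every value of $C(P)$. We also obtain the sharp comparison with $C(\alpha P)$ for $\eta^2<\alpha<\eta^{-2}$.

Both inequalities also hold for the $n$-block capacities, without stationarity. Sharpness is meant as a supremum over channels. Our examples have colored feedback noise proportional to the forward noise, and we make no sharpness claim for white feedback noise. We also compute the largest gain that (1) permits. It is strictly larger than the true one, so (1) is not the capacity in general.

*Notations:* Logarithms are to base 2. Bold letters denote matrices, and $\mathbf K\ge\mathbf K'$ is the semidefinite order. We put $\mathbf K_u=\mathbf K_w+\mathbf K_v$ and $S_u=S_w+S_v$. The lower triangular Cholesky factors of $\mathbf K_w,\mathbf K_v,\mathbf K_u$, with positive diagonals, are $\mathbf L_w,\mathbf L_v,\mathbf L_u$. The average of $F$ over the unit circle is $\langle F\rangle$.

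## II. Preliminaries

This section fixes the definitions and lists the standard results that we use.

**Definition 1.** The $n$-block noisy feedback capacity is
$$C_{fb,n}^{noise}(P)=\sup\frac1nI(M;Y^n),$$
where the supremum is over all messages $M$ independent of the noises, on any alphabet, and all encoders that meet the power constraint. The information that the feedback carries about the noise is
$$\mathcal I_n=\frac1nI(W^n;U^n)=\frac1{2n}\log\frac{\det\mathbf K_u}{\det\mathbf K_v}.$$

**Definition 2.** A channel is *stationary* if $W$ and $V$ are stationary and have spectral densities with integrable logarithms. Its capacity $C_{fb}^{noise}(P)$ is the supremum of the rates of codes that meet the power constraint and have vanishing average error probability. We put
$$\mathcal I=\tfrac12\langle\log(S_u/S_v)\rangle,\qquad C(P)=\tfrac12\langle\log\max\{1,\lambda/S_w\}\rangle,$$
where the water level $\lambda$ satisfies $\langle\max\{0,\lambda-S_w\}\rangle=P$. A *moving average spectrum* is an even, strictly positive trigonometric polynomial.

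**Lemma 1** [14]. Let $\mathbf K,\mathbf K'\ge0$ be $n\times n$ matrices.

1. A random vector with covariance $\mathbf K$ has differential entropy at most $\frac12\log((2\pi e)^n\det\mathbf K)$.
2. (Hadamard) $\det\mathbf K\le\prod_j\mathbf K_{jj}$.
3. (Minkowski) $\det(\mathbf K+\mathbf K')^{1/n}\ge(\det\mathbf K)^{1/n}+(\det\mathbf K')^{1/n}$.

**Lemma 2** (Szegő–Kolmogorov; see [8, Secs. II, III]). Suppose a stationary process has spectral density $S$ with integrable logarithm. The infimum of its mean square one-step prediction error over finite linear predictors is $2^{\langle\log S\rangle}$. For a stationary channel, $\mathcal I_n\to\mathcal I$ and $C_n(P)\to C(P)$.

**Lemma 3** [15]. There are lattices $\Lambda_m\subset\mathbb R^m$ with bounded fundamental cells $\mathcal V_m$ such that the uniform law on $\mathcal V_m$ has mean zero, identity covariance and entropy $m(\frac12\log2\pi e-\epsilon_m)$, where $\epsilon_m\to0$.

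The result in [15], attributed there to Poltyrev, gives Voronoi cells whose normalized second moments tend to $1/(2\pi e)$. Lemma 3 follows by whitening the cell with a linear map. By the arithmetic–geometric mean inequality, whitening does not increase the normalized second moment.

## III. Upper Bounds on the N-block Capacity

We first bound $I(M;Y^n)$ by giving the decoder a second output (Lemma 4). Two choices of this output then give the additive bound (Theorem 1) and the multiplicative bound (Theorem 2).

**Lemma 4.** For every encoder of finite power there are a strictly lower triangular $\mathbf B$ and a matrix $\mathbf K_s\ge0$ with the following properties. The input covariance is $\mathbf K_x=\mathbf K_s+\mathbf B\mathbf K_u\mathbf B^T$, and for every lower triangular $\mathbf D$,
$$I(M;Y^n)\le\frac12\log\Big[\det\mathbf\Omega\,\det\big(\mathbf K_s+\mathbf J\mathbf\Omega^{-1}\mathbf J^T\big)\Big], \tag{2}$$
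where $\mathbf J=\mathbf I+\mathbf B(\mathbf I-\mathbf D)$ and $\mathbf\Omega=\mathbf K_w^{-1}+\mathbf D^T\mathbf K_v^{-1}\mathbf D$.

*Proof.* The vector $\bar U^n=\mathbf L_u^{-1}U^n$ is standard Gaussian, and $X_i$ is a function of $(M,\bar U^{i-1})$. Hence $\mathbf B=\mathbb E[X^n(\bar U^n)^T]\mathbf L_u^{-1}$ is strictly lower triangular, and $S^n=X^n-\mathbf BU^n$ is uncorrelated with $U^n$. The vector $W^n-\mathbb E[W^n|U^n]$ is independent of $(M,U^n)$. Thus $S^n$ is also uncorrelated with $W^n$ and with $V^n$. Let $\mathbf K_s$ be the covariance of $S^n$.

Define the second output
$$G^n=V^n-\mathbf DX^n .$$
By induction on $i$, the triples $(M,Y^{i-1},G^{i-1})$ and $(M,W^{i-1},V^{i-1})$ determine each other, and they determine $X^i$. Given either triple, $(Y_i,G_i)$ is a known translate of $(W_i,V_i)$. The chain rule gives
$$h(Y^n,G^n|M)=h(W^n,V^n). \tag{3}$$

Let $\Xi$ be the column vector $(W^n;V^n)$, with covariance $\mathbf K_\xi$. Put $\mathbf H=\begin{bmatrix}\mathbf I\\-\mathbf D\end{bmatrix}$ and $\mathbf F=[\mathbf I\ \ \mathbf I]$. Then $\mathbf\Omega=\mathbf H^T\mathbf K_\xi^{-1}\mathbf H$, and $\mathbf J=\mathbf I+\mathbf{BFH}$ is lower triangular with unit diagonal. Since $(\mathbf I+\mathbf{HBF})\mathbf H=\mathbf{HJ}$,
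$$(Y^n;G^n)=\Xi+\mathbf HX^n=(\mathbf I+\mathbf{HBF})(\Xi+\mathbf H\mathbf J^{-1}S^n).$$
Therefore
$$\begin{aligned}
I(M;Y^n)&\overset{(a)}\le h(Y^n,G^n)-h(\Xi)\\
&\overset{(b)}=h(\Xi+\mathbf H\mathbf J^{-1}S^n)-h(\Xi)\\
&\overset{(c)}\le\tfrac12\log\det(\mathbf I+\mathbf\Omega\mathbf J^{-1}\mathbf K_s\mathbf J^{-T}).
\end{aligned}$$
Step (a) uses $I(M;Y^n)\le I(M;Y^n,G^n)$ and (3). Step (b) uses $\det(\mathbf I+\mathbf{HBF})=\det\mathbf J=1$. Step (c) uses Lemma 1 and the fact that $S^n$ and $\Xi$ are uncorrelated. As $\det\mathbf J=1$, the last line equals the right side of (2). ∎

**Remark 1.** The choice $\mathbf D=\mathbf 0$ reveals $V^n$ and gives the bound of [1]. The choice $\mathbf D=\mathbf I$ reveals $U^n$, as in the genie argument of [16], which builds on [12]. Our sharp bounds use choices between these two.

**Theorem 1.** For all $n$, all $P>0$ and all $\mathbf K_w,\mathbf K_v>0$,
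$$C_{fb,n}^{noise}(P)\le C_n(P)+\frac12\log\frac2{1+2^{-\mathcal I_n}}. \tag{4}$$

*Proof.* Put $\mathbf\Sigma=\mathbf L_u+\mathbf L_v$ and choose $\mathbf D=\mathbf L_v\mathbf\Sigma^{-1}$. This matrix is lower triangular, and $\mathbf I-\mathbf D=\mathbf L_u\mathbf\Sigma^{-1}$. With $\mathbf\Gamma=\begin{bmatrix}\mathbf L_w^{-1}\\ \mathbf\Sigma^{-1}\end{bmatrix}$ we have
$$\mathbf\Omega=\mathbf\Gamma^T\mathbf\Gamma,\qquad \mathbf J=[\mathbf L_w\ \ \mathbf B\mathbf L_u]\,\mathbf\Gamma .$$
The matrix $\mathbf\Gamma\mathbf\Omega^{-1}\mathbf\Gamma^T$ is an orthogonal projection, so $\mathbf J\mathbf\Omega^{-1}\mathbf J^T\le\mathbf K_w+\mathbf B\mathbf K_u\mathbf B^T$. Lemma 4 now gives
$$I(M;Y^n)\le\tfrac12\log\big[\det\mathbf\Omega\,\det(\mathbf K_w+\mathbf K_x)\big]\le nC_n(P)+\tfrac12\log\det(\mathbf K_w\mathbf\Omega).$$

It remains to bound the last determinant. Let $\mathbf\Phi=\mathbf\Sigma^{-1}\mathbf L_u$ and $\eta_j=(\mathbf L_v)_{jj}/(\mathbf L_u)_{jj}$. Then $\mathbf\Phi_{jj}=1/(1+\eta_j)$ and $\prod_j\eta_j=2^{-n\mathcal I_n}$. We obtain
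$$\begin{aligned}
\det(\mathbf K_w\mathbf\Omega)&=\det\big(\mathbf I+\mathbf\Sigma^{-1}(\mathbf K_u-\mathbf K_v)\mathbf\Sigma^{-T}\big)\\
&=\det\big(\mathbf I+\mathbf\Phi\mathbf\Phi^T-(\mathbf I-\mathbf\Phi)(\mathbf I-\mathbf\Phi)^T\big)\\
&=\det(\mathbf\Phi+\mathbf\Phi^T)\\
&\overset{(a)}\le\prod_{j=1}^n\frac2{1+\eta_j}\overset{(b)}\le\Big(\frac2{1+2^{-\mathcal I_n}}\Big)^n .
\end{aligned}$$
Step (a) is Hadamard's inequality, which applies because $\mathbf\Phi+\mathbf\Phi^T=\mathbf I+\mathbf\Sigma^{-1}\mathbf K_w\mathbf\Sigma^{-T}>0$. Step (b) uses the convexity of $y\mapsto\log(1+2^y)$. ∎

Next we measure the feedback noise against the forward noise. For $\gamma>0$ define
$$\eta=\sqrt{\frac\gamma{1+\gamma}},\qquad t=\sqrt{1-\eta^2},\qquad \kappa(\alpha)=1+\frac{(1-\eta\sqrt\alpha)^2}{\alpha(1-\eta^2)}. \tag{5}$$
In particular, $\kappa(1)=2/(1+\eta)$ and $\kappa(\eta^{-2})=1$.

**Theorem 2.** Assume $\mathbf K_v\ge\gamma\mathbf K_w$ and $\eta^2\le\alpha\le\eta^{-2}$. Then
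$$2^{2C_{fb,n}^{noise}(P)}-1\le\kappa(\alpha)\left(2^{2C_n(\alpha P)}-1\right). \tag{6}$$

*Proof.* Write $V^n$ as the sum of independent Gaussian vectors with covariances $\gamma\mathbf K_w$ and $\mathbf K_v-\gamma\mathbf K_w$. Append the second vector to the message, and let the encoder add it to the feedback. This leaves the law of $(X^n,Y^n)$ unchanged and cannot reduce the mutual information. So we may assume $\mathbf K_v=\gamma\mathbf K_w$, and then $\mathbf K_u=\mathbf K_w/t^2$.

Put
$$\beta=\sqrt\alpha,\qquad a=\frac{1-\eta\beta}t,\qquad \omega=\frac{\beta-\eta}t,\qquad g=\alpha\kappa(\alpha). \tag{7}$$
These numbers satisfy
$$ta+\eta\beta=1,\qquad t\beta-\eta a=\omega,\qquad t-\eta\omega=a,\qquad g=a^2+\beta^2=1+\omega^2. \tag{8}$$
Choose $\mathbf D=(\eta\omega/t)\mathbf I$. Then $\mathbf\Omega=g\mathbf K_w^{-1}$ and $\mathbf J=\mathbf I+(a/t)\mathbf B$. Set
$$\tilde{\mathbf B}=t^{-1}\mathbf L_w^{-1}\mathbf B\mathbf L_w,\qquad \tilde{\mathbf K}_s=\mathbf L_w^{-1}\mathbf K_s\mathbf L_w^{-T},\qquad \tilde{\mathbf K}_x=\mathbf L_w^{-1}\mathbf K_x\mathbf L_w^{-T}=\tilde{\mathbf K}_s+\tilde{\mathbf B}\tilde{\mathbf B}^T .$$
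Lemma 4 reads $I(M;Y^n)\le\frac12\log\det\mathbf Q$, where
$$\mathbf Q=g\tilde{\mathbf K}_s+(\mathbf I+a\tilde{\mathbf B})(\mathbf I+a\tilde{\mathbf B})^T .$$
As in [2], [5], we add a term in which the feedback enters with the opposite sign:
$$\mathbf Q+\frac1\alpha(a\mathbf I-\alpha\tilde{\mathbf B})(a\mathbf I-\alpha\tilde{\mathbf B})^T=\kappa(\alpha)(\mathbf I+\alpha\tilde{\mathbf K}_x).$$
Since $\tilde{\mathbf B}$ is strictly lower triangular, the added term has determinant $(a^2/\alpha)^n=(\kappa(\alpha)-1)^n$. Minkowski's inequality gives
$$(\det\mathbf Q)^{1/n}+\kappa(\alpha)-1\le\kappa(\alpha)\det(\mathbf I+\alpha\tilde{\mathbf K}_x)^{1/n}\le\kappa(\alpha)\,2^{2C_n(\alpha P)},$$
which proves (6). ∎

**Remark 2.** For $y,\kappa\ge1$ we have $1+\kappa(y-1)\le\min\{\kappa y,\,y^\kappa\}$. Hence (6) implies
$$C_{fb,n}^{noise}(P)\le C_n(\alpha P)+\tfrac12\log\kappa(\alpha),\qquad C_{fb,n}^{noise}(P)\le\kappa(\alpha)\,C_n(\alpha P).$$
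These are the bounds of [5], with $1+1/\alpha$ replaced by the smaller constant $\kappa(\alpha)$.

## IV. Sharp Bounds on the Capacity

We now turn to stationary channels. We first carry the two bounds over to the Shannon capacity, and then show that neither can be improved. Finally we compare them with (1).

**Theorem 3.** Every stationary channel satisfies
$$C_{fb}^{noise}(P)\le C(P)+\frac12\log\frac2{1+2^{-\mathcal I}}\le C(P)+\frac{\mathcal I}4. \tag{9}$$
If in addition $S_v\ge\gamma S_w$ and $\eta^2\le\alpha\le\eta^{-2}$, then
$$2^{2C_{fb}^{noise}(P)}-1\le\kappa(\alpha)\left(2^{2C(\alpha P)}-1\right). \tag{10}$$

*Proof.* Fano's inequality gives $C_{fb}^{noise}(P)\le\limsup_nC_{fb,n}^{noise}(P)$. Also, $S_v\ge\gamma S_w$ implies $\mathbf K_v\ge\gamma\mathbf K_w$ for every $n$. Now apply Theorems 1 and 2 and Lemma 2. The second inequality in (9) is $1+2^{-\mathcal I}\ge2\cdot2^{-\mathcal I/2}$. ∎

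To approach these bounds we use a nonlinear code. The encoder quantizes a filtered version of the feedback to a lattice coset selected by the message. This adapts the lattice form [17] of Gelfand–Pinsker coding [18].

**Lemma 5.** Let $S_w,S_v$ be moving average spectra. Let $f,b,\ell$ be real polynomials with $b(0)=\ell(0)=0$ and $\langle|f|^2+|b|^2S_u\rangle<P$. Put $d=b-f\ell$ and
$$R=\frac12\left\langle\log\frac{|f|^2+|1+b|^2S_w+|b|^2S_v}{|1+d|^2S_w+|d|^2S_v+|\ell|^2S_wS_v}\right\rangle. \tag{11}$$
Then the channel with noise spectra $S_w(e^{im\theta})$ and $S_v(e^{im\theta})$ has $C_{fb}^{noise}(P)\ge R-\epsilon_m$, with $\epsilon_m$ as in Lemma 3.

The proof is in Appendix A. The substitution $\theta\mapsto m\theta$ changes neither $C(\cdot)$ nor $\mathcal I$. Appendix B constructs spectra and filters that give the following result.

**Theorem 4.** Fix $\gamma,P,r>0$ and $\eta^2<\alpha<\eta^{-2}$. Over the channels with a moving average spectrum $S_w$, with $S_v=\gamma S_w$ and with $C(\alpha P)=r$,
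$$\sup C_{fb}^{noise}(P)=\frac12\log\left(1+\kappa(\alpha)(2^{2r}-1)\right).$$

**Corollary 1.** Fix $P>0$.

1. Over stationary channels with a given $\mathcal I\in(0,\infty)$,
$$\sup\left(C_{fb}^{noise}(P)-C(P)\right)=\frac12\log\frac2{1+2^{-\mathcal I}} .$$
2. Over stationary channels with $S_v\ge\gamma S_w$, where $\gamma>0$,
$$\sup\left(C_{fb}^{noise}(P)-C(P)\right)=\frac12\log\frac2{1+\eta},\qquad \sup\frac{C_{fb}^{noise}(P)}{C(P)}=\frac2{1+\eta}.$$
3. The inequality $C_{fb}^{noise}(P)\le C(\alpha P)$ holds for all channels in item 2 if and only if $\alpha\ge1+1/\gamma$. In particular, Cover's $2P$ inequality holds for all of them if and only if $\gamma\ge1$.

*Proof.* The upper bounds in items 1 and 2 follow from Theorem 3, as in Remark 2. For the lower bounds take $\alpha=1$ in Theorem 4. Let $r\to\infty$ for the differences and $r\to0$ for the ratio. In item 1, choose $\gamma$ so that $\eta=2^{-\mathcal I}$; channels with $S_v=\gamma S_w$ then have the prescribed $\mathcal I$.

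For item 3, note that $1+1/\gamma=\eta^{-2}$. Sufficiency follows from (10), because $\kappa(\eta^{-2})=1$ and $C$ is increasing. If $\alpha<\eta^{-2}$, pick $\alpha'$ with $\max\{\alpha,\eta^2\}<\alpha'<\eta^{-2}$. Then $\kappa(\alpha')>1$, so Theorem 4 gives a channel with $C_{fb}^{noise}(P)>C(\alpha'P)\ge C(\alpha P)$. ∎

The same extremal question for the bound (1) has a different answer, proved in Appendix C.

**Theorem 5.** Fix $P>0$. Over stationary channels with a given $\mathcal I\in(0,\infty)$,
$$\sup\left(\bar C_{fb}^{noise}(P)-C(P)\right)=\tfrac12\log\left(2-2^{-2\mathcal I}\right).$$

**Remark 3.** For $0<y<1$ we have $(2-y^2)(1+y)-2=y(1-y)(2+y)>0$. Taking $y=2^{-\mathcal I}$, Theorems 3 and 5 show that for every $\mathcal I\in(0,\infty)$ some channel has $\bar C_{fb}^{noise}>C_{fb}^{noise}$. So (9) cannot be deduced from (1), and the conjecture in [1] fails. For $\mathcal I=1$ the difference can exceed any number below $\frac12\log\frac{21}{16}\approx0.196$ bit. On a particular channel, such as one with white forward noise, (1) may still be the better bound.

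## V. Numerical Results

The table evaluates our formulas for channels with $S_v=\gamma S_w$. The middle three columns come from Theorem 4 and Corollary 1. The last column is the constant of Theorem 5, whose proof uses channels of this kind.

| $\gamma$ | Largest gain (bit) | Largest capacity ratio | Power factor needed without feedback | Largest gain allowed by (1) (bit) |
|---|---|---|---|---|
| 0.01 | 0.432 | 1.819 | 101 | 0.496 |
| 0.1 | 0.310 | 1.537 | 11 | 0.466 |
| 1 | 0.114 | 1.172 | 2 | 0.292 |
| 10 | 0.017 | 1.024 | 1.1 | 0.063 |

When the two noises have the same spectrum, feedback multiplies the capacity by at most $4-2\sqrt2$. For small $\gamma$, the largest gain falls short of half a bit by an amount of order $\sqrt\gamma$, whereas (1) shows a shortfall of order $\gamma$ only. As $\gamma\to\infty$, (1) overestimates the largest gain by a factor that tends to four.

## VI. Conclusion

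We have found the sharp forms of the half-bit and factor-of-two theorems for uncoded feedback in independent Gaussian noise. The largest additive gain is determined by the information rate between the forward noise and the encoder's observation of it. When the feedback noise dominates a multiple of the forward noise, the largest gain is determined at every value of the nonfeedback capacity.

We do not know the best constants when the feedback noise is required to be white, or when the code is required to be linear.

## VII. Appendix

### A. Proof of Lemma 5

Group the channel uses into consecutive vectors of length $m$. In this proof $X_k,Y_k,W_k,V_k,U_k\in\mathbb R^m$ denote the $k$th such vectors. The noise autocovariances vanish at lags not divisible by $m$. Hence the $m$ coordinate processes of $(W_k)$ are independent, each with spectrum $S_w$, and likewise for $(V_k)$. The encoder knows all earlier $U_j$ when it starts vector $k$.

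*The encoder.* Let $M_1,\dots,M_n$ be independent and uniform on $\mathcal V_m$. Write $f_j,b_j,\ell_j$ for the polynomial coefficients. For $1\le k\le n$ define
$$\begin{aligned}
N_k&=\Big[M_k-\sum_{j\ge1}\ell_jU_{k-j}\Big]\bmod\Lambda_m\ \in\mathcal V_m,\\
T_k&=N_k+\sum_{j\ge1}\ell_jU_{k-j},\\
X_k&=\sum_{j\ge0}f_jN_{k-j}+\sum_{j\ge1}b_jU_{k-j},
\end{aligned}$$
omitting terms with $k-j\le0$.

Given the noises, the $N_k$ are independent and uniform on $\mathcal V_m$. So $N$ is independent of $(W,V)$, and its entries are uncorrelated with unit variance. The average power therefore tends to $\langle|f|^2+|b|^2S_u\rangle<P$ as $n\to\infty$.

We have $M_k=T_k\bmod\Lambda_m$. Given $Y^n$, the density of $M^n$ is the sum of the lattice translates of the density of $T^n$. Thus $h(M^n|Y^n)\le h(T^n|Y^n)$, and
$$I(M^n;Y^n)\ge nm\left(\tfrac12\log2\pi e-\epsilon_m\right)-\sum_{k=1}^nh(T_k|T^{k-1},Y^n). \tag{12}$$

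*Estimating $T_k$.* Apart from a bounded number of initial indices, each coordinate of $(T,Y)$ has the second moments of the stationary pair
$$T=N+\ell W+\ell V,\qquad Y=fN+(1+b)W+bV,$$
where the polynomials act as filters. The spectrum of $Y$ is the numerator in (11). By the Cauchy–Binet formula, the determinant of the spectral matrix of $(T,Y)$ is the denominator. Both are continuous and positive.

The error of the noncausal Wiener estimate of $T$ from $Y$ has spectrum $S_e$ equal to the denominator divided by the numerator. Hence $\langle\log S_e\rangle=-2R$.

Fix $\delta>0$. Approximate the Wiener filter uniformly by a finite two-sided filter, and apply Lemma 2 to the resulting error process. This gives an integer $L$ and a linear estimate of $T_k$ from $T_{k-L},\dots,T_{k-1}$ and $Y_{k-L},\dots,Y_{k+L}$, with mean square error at most $2^{-2(R-\delta)}$ per coordinate.

By Lemma 1, all but a bounded number of terms of the sum in (12) are at most $m(\frac12\log2\pi e-R+\delta)$. The remaining terms are bounded above, because $T_k$ has bounded variance. Therefore
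$$\liminf_{n\to\infty}\frac{I(M^n;Y^n)}{nm}\ge R-\delta-\epsilon_m .$$

*The code.* Repeat this scheme in frames, separated by a fixed number of silent vectors that exceeds the memory of both noises. The noises in different frames are then independent and identically distributed. So the frames form a memoryless channel from $M^n$ to $Y^n$, whose input cost is the conditional expected energy. This cost is bounded, since $\mathcal V_m$ is bounded. The coding theorem for memoryless channels with an input constraint [19, Ch. 7] makes every rate below $I(M^n;Y^n)$ per frame achievable. Let $n\to\infty$ and then $\delta\to0$. ∎

### B. Proof of Theorem 4

The upper bound is (10). For the lower bound we need the following lemma. It lets us use a filter $1/(1-pz)$ even when $p>1$.

**Lemma 6.** For every $p>0$ there are functions $\varphi_j$, analytic near the closed unit disc and with real Taylor coefficients, such that:

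1. $\varphi_j(0)=0$;
2. $|\varphi_j|<1$ and $p\varphi_j\ne1$ on the closed disc;
3. $|\varphi_j|\to1$ almost everywhere on the unit circle.

*Proof.* If $p\le1$, let $\varphi(\zeta)=\zeta$. If $p>1$, put $q=1/p$ and
$$\psi(\zeta)=\exp\Big(\frac{1+\zeta}{1-\zeta}\ln q\Big),\qquad \varphi=\frac{q-\psi}{1-q\psi}.$$
In the open disc $0<|\psi|<1$, and $\psi(0)=q$. On the circle $|\psi|=1$, except at $\zeta=1$. So $\varphi(0)=0$, $|\varphi|<1$ in the open disc, and $\varphi$ omits the value $q$. In both cases take $\varphi_j(\zeta)=\varphi(j\zeta/(j+1))$. ∎

*Step 1: parameters.* We use (7) and (8). Here $a,\omega>0$, because $\eta<\beta<1/\eta$. Fix $r'\in(0,r)$ and put
$$x=\frac{2^{2r'}-1}\alpha,\qquad \mu=1+\alpha x=2^{2r'},\qquad \nu=1+gx=1+\kappa(\alpha)(2^{2r'}-1),$$
$$\rho=\Big(1+\frac{t\beta gx}\omega\Big)^{-1/2},\qquad p=\rho\mu,\qquad c=-\rho ax .$$
Then $0<\rho<1$ and $0<p<\nu$. Define $\sigma>0$ by
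$$\sigma^2=x(1-\rho^2\nu)=\rho^2a\eta x(\nu-1)/\omega, \tag{13}$$
where the second equality uses $t\beta-\omega=\eta a$.

The following functions are continuous and positive on $|z|\le1$:
$$\begin{aligned}
F_0(z)&=|1-pz|^2+\alpha(\sigma^2+c^2|z|^2),\\
F_1(z)&=|t(1-pz)+cz|^2+\eta^2|1-pz|^2+\sigma^2,\\
F_2(z)&=|t(\nu-pz)+cz|^2+\eta^2|\nu-pz|^2+\eta^2c^2(\nu-1)^2|z|^2/\sigma^2 .
\end{aligned}$$

*Step 2: two identities.* We claim that on $|z|=1$,
$$F_0(z)=\mu|1-\rho z|^2,\qquad F_2(z)=\nu F_1(z). \tag{14}$$

In the first identity, the terms in $\operatorname{Re}z$ agree because $p=\rho\mu$. Since $\nu-a^2x=\mu$, we have $\sigma^2+c^2=x(1-\rho^2\mu)$. So the constant term of $F_0$ is
$$1+\rho^2\mu^2+\alpha x(1-\rho^2\mu)=\mu(1+\rho^2),$$
as required.

For the second identity, let $\Delta=p^2-2tpc+c^2$. By (13), on the circle,
$$\begin{aligned}
F_1&=1+\Delta+\sigma^2-2(p-tc)\operatorname{Re}z,\\
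F_2&=\nu^2+\Delta+a\eta\omega x(\nu-1)-2\nu(p-tc)\operatorname{Re}z .
\end{aligned}$$
Hence
$$\frac{F_2-\nu F_1}{\rho^2(\nu-1)}=\Big[(\nu+a\eta\omega x)\Big(1+\frac{t\beta gx}\omega\Big)-\frac{a\eta x\nu}\omega\Big]-\big[\mu^2+2tax\mu+a^2x^2\big].$$
By (8), $t\beta g-a\eta=\omega(1+t\beta\omega)$ and $\omega=t\beta-\eta a$. The two brackets therefore expand to
$$1+(1+g+t^2\beta^2-\eta^2a^2)x+g(1+t^2\beta^2)x^2$$
and
$$1+2(\beta^2+ta)x+(\beta^4+2ta\beta^2+a^2)x^2 .$$
With $g=a^2+\beta^2$, their difference is $\big((1-ta)^2-\eta^2\beta^2\big)(x+\beta^2x^2)$. This vanishes by (8), which proves (14).

*Step 3: the channel and the filters.* Let $z=\varphi_j(\zeta)$, with $\varphi_j$ from Lemma 6. Define functions of $\zeta$ by
$$\tilde f=\frac\sigma{1-pz},\qquad \tilde b=\frac{cz}{1-pz},\qquad \tilde\ell=\frac{c(\nu-1)z}{\sigma(\nu-pz)},\qquad \tilde d=\tilde b-\tilde f\tilde\ell=\frac{cz}{\nu-pz}.$$
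They are analytic near the closed disc, and $\tilde b(0)=\tilde\ell(0)=0$. On the circle set
$$S_w=\frac1{1+\alpha(|\tilde f|^2+|\tilde b|^2)}=\frac{|1-pz|^2}{F_0(z)},\qquad S_v=\gamma S_w .$$
The spectrum $S_w$ is even, positive and real-analytic in $\theta$. Thus $S_w=|w|^2$, where $w$ has real coefficients and is analytic and zero-free near the closed disc. Take
$$f=w\tilde f,\qquad b=t\tilde b,\qquad \ell=t\tilde\ell/w,$$
so that $d=t\tilde d$. These filters use power
$$P_0=\langle|f|^2+|b|^2S_u\rangle=\langle S_w(|\tilde f|^2+|\tilde b|^2)\rangle=\langle1-S_w\rangle/\alpha .$$
Since $S_w<1$, the water level for power $\alpha P_0$ is exactly $1$.

The functions $1-p\varphi_j$, $1-\rho\varphi_j$ and $\nu-p\varphi_j$ have no zeros in the closed disc. By the mean value property,
$$\langle\log|1-pz|\rangle=\langle\log|1-\rho z|\rangle=0,\qquad \langle\log|\nu-pz|\rangle=\log\nu .$$
As $j\to\infty$, identity (14) and bounded convergence give
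$$2C(\alpha P_0)=-\langle\log S_w\rangle=\Big\langle\log\frac{F_0(z)}{|1-\rho z|^2}\Big\rangle\longrightarrow\log\mu=2r' .$$

To evaluate (11), use $\gamma t^2=\eta^2$ and the identity $|1+ty|^2+\eta^2|y|^2=|t+y|^2+\eta^2$ for $y\in\mathbb C$. In the same way,
$$\begin{aligned}
2R&=\Big\langle\log\frac{|\tilde f|^2+|t+\tilde b|^2+\eta^2}{|t+\tilde d|^2+\eta^2+\eta^2|\tilde\ell|^2}\Big\rangle\\
&=\Big\langle\log\frac{F_1(z)\,|\nu-pz|^2}{F_2(z)\,|1-pz|^2}\Big\rangle\longrightarrow-\log\nu+2\log\nu=\log\nu .
\end{aligned}$$

*Step 4: moving averages.* Given $\delta>0$, fix $j$ such that $C(\alpha P_0)<r$ and $R>\frac12\log\nu-\delta$. Replace $w,f,b,\ell$ by Taylor polynomials of high degree, keeping $S_w=|w|^2$ and $S_v=\gamma S_w$. The approximation is uniform on the circle, so both strict inequalities persist.

Choose $P_1>P_0$ with $C(\alpha P_1)=r$. For large $m$, Lemma 5 gives a moving average channel with $S_v=\gamma S_w$, $C(\alpha P_1)=r$ and
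$$C_{fb}^{noise}(P_1)>\tfrac12\log\nu-2\delta .$$
Multiplying both spectra by $P/P_1$ replaces $P_1$ by $P$. Finally let $\delta\to0$ and $r'\to r$. ∎

### C. Proof of Theorem 5

The Cauchy–Schwarz inequality gives $|1+B|^2\le(S_w^{-1}+S_u^{-1})(S_w+|B|^2S_u)$. Hence
$$S_s+|1+B|^2S_w\le(2-S_v/S_u)\,(S_w+S_s+|B|^2S_u).$$
Since $\langle S_s+|B|^2S_u\rangle\le P$, two applications of Jensen's inequality give
$$\bar C_{fb}^{noise}(P)-C(P)\le\tfrac12\langle\log(2-S_v/S_u)\rangle\le\tfrac12\log(2-\langle S_v/S_u\rangle)\le\tfrac12\log(2-2^{-2\mathcal I}).$$

For the other direction, choose $\gamma$ with $\eta=2^{-\mathcal I}$. Fix $\epsilon>0$ and $p>1$. With $\varphi_j$ from Lemma 6, set
$$\tilde b=t-\frac t{1-p\varphi_j},\qquad S_w=\frac1{1+\epsilon+|\tilde b|^2},\qquad S_v=\gamma S_w,\qquad S_s=\epsilon S_w,\qquad B=t\tilde b .$$
The filter $B$ is strictly causal, and $S_s+|B|^2S_u=1-S_w$. So at power $P_0=\langle1-S_w\rangle$ this choice is feasible in (1), and the water level is $1$. Therefore
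$$\bar C_{fb}^{noise}(P_0)-C(P_0)\ge\frac12\Big\langle\log\frac{\epsilon+|1+t\tilde b|^2}{1+\epsilon+|\tilde b|^2}\Big\rangle .$$

The integrand is a bounded continuous function of $\tilde b\in\mathbb C$. Moreover, $\limsup_j|\tilde b-t|\le t/(p-1)$ almost everywhere on the circle. Let $j\to\infty$, then $p\to\infty$, and then $\epsilon\to0$. By Fatou's lemma, the supremum of the gain is at least
$$\tfrac12\log(1+t^2)=\tfrac12\log(2-2^{-2\mathcal I}).$$
Rescaling the spectra replaces $P_0$ by $P$. ∎

## References

[1] C. Li and N. Elia, "Upper bound on the capacity of Gaussian channels with noisy feedback," *Proc. 49th Allerton Conference*, 2011; arXiv:1201.1588.

[2] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 37–43, 1989.

[3] P. M. Ebert, "The capacity of the Gaussian channel with feedback," *Bell Syst. Tech. J.*, vol. 49, pp. 1705–1712, 1970.

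[4] S. Ihara, "Capacity of discrete time Gaussian channel with and without feedback, I," *Mem. Fac. Sci. Kochi Univ. Ser. A*, vol. 9, 1988.

[5] H. W. Chen and K. Yanagi, "Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback," *IEEE Trans. Inf. Theory*, vol. 45, no. 1, pp. 319–325, 1999.

[6] T. M. Cover, "Conjecture: Feedback doesn't help much," in *Open Problems in Communication and Computation*, Springer, 1987, pp. 70–71.

[7] Y.-H. Kim, "A counterexample to Cover's 2P conjecture on Gaussian feedback capacity," arXiv:cs/0511019.

[8] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 57–85, 2010. Section numbers refer to arXiv:cs/0602091.

[9] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[10] J. Ham and D. J. Love, "On the achievable rate of the additive Gaussian noise channel with noisy feedback," *Proc. IEEE ISIT*, pp. 226–230, 2010.

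[11] C. Li and N. Elia, "Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme," *Proc. IEEE ISIT*, 2011; arXiv:1108.2816.

[12] Y.-H. Kim, A. Lapidoth, and T. Weissman, "The Gaussian channel with noisy feedback," *Proc. IEEE ISIT*, pp. 1416–1420, 2007.

[13] H. Nam, J. Jang, V. Tripathi, and D. J. Love, "KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels," arXiv:2609.32118, 2026.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[15] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, pp. 1152–1159, 1996.

[16] M. Gastpar, A. Lapidoth, Y. Steinberg, and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

[17] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3820–3833, 2005.

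[18] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[19] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
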